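# Limits of Fast Sampling in Real-Time Methods for Single-Input Equality Constrained NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a lower bound is derived on the number of shooting intervals that real-time methods for nonlinear model predictive control need in order to be stable at short sampling times. We consider single-input systems with $n$ states and a controllable linearization $(A,B)$, discretized exactly on $N\ge n$ equal intervals. The terminal state is constrained to zero, the cost satisfies standard second order conditions, and the horizon $T_f$ satisfies $T_f\rho(A)\le cn/\log n$ for an absolute constant $c>0$. The real-time iteration is then locally stable when the sampling time equals the interval length. However, if $N\le cn^2$, every Q-linearly convergent optimizer gives an unstable closed loop for all sufficiently short sampling times. The order $n^2$ is sharp for chains of integrators.

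## 1. Introduction

Real-time methods for nonlinear model predictive control (NMPC) perform only a few optimizer iterations per sample, often a single one. Their stability is therefore a joint property of the system and the optimizer. Diehl et al. (2005) proved attractivity of the real-time iteration (RTI) with a zero terminal constraint. Liao-McPherson et al. (2020) proved stability when enough iterations are performed.

Zanelli et al. (2019) showed that one iteration of any Q-linearly convergent optimizer suffices if the sampling time $T$ is short enough. In their theorem, the discretization time $T_d$ stays fixed while $T$ shrinks, and the exact feedback is assumed to give a Lyapunov decrease *for every* $T\le T_0$. Standard NMPC theory provides this decrease only at $T=T_d$, and the authors leave practical conditions for their assumption to future work.

The extension in (Zanelli et al., 2021) keeps the assumption, while Chen et al. (2025) assume a contractive continuous-time loop. Closest to our question, Gautam and Nicotra (2023) prove that fast sampling is stabilizing once $T_d$ is sufficiently small for the problem at hand. It is also known from examples that a sampled feedback can be stable while its continuous-time counterpart is not (see Hetel et al., 2017). We are not aware of a general necessary condition on the grid.

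The present paper gives one. In the single-input setting of the abstract, $N=n$ intervals suffice for nominal stability, but stability at short sampling times needs $N>cn^2$, whichever weights and optimizer are chosen (Corollary 13). Thus the Lyapunov assumption of Zanelli et al. (2019) cannot be replaced by nominal stability: on this whole class of problems, their conclusion is reversed. For chains of integrators, we also show that the worst-case fraction by which $T$ may be reduced below $T_d$ is at most $e^{-cn^2/N}$ when $N\le cn^2$. For $N\ge2n$, the minimum-energy cost attains both bounds up to the constants (Theorem 14).

The main tool is an inequality for the eigenvalues of a single-input loop that is stable at two sampling times (Theorem 11). The use of omitted values of analytic functions to obstruct simultaneous stabilization goes back to Blondel (1994). The scale $e^{n^2/N}$ is familiar from polynomials bounded on equispaced points (Coppersmith and Rivlin, 1992), although that result is not used here.

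### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius and $\mathbb I$ for the identity. Eigenvalues are listed with multiplicity. The letters $c$ and $C$ denote positive *absolute* constants, which may change from line to line. They are not optimized.

## 2. System and Optimizer Dynamics

Consider $\dot x=\phi(x,u)$ with $x\in\mathbb R^n$, $n\ge2$, and $u\in\mathbb R$. Let $\psi(t;x,u)$ be its flow under a constant input. With $T_f=NT_d$, the discretized problem is

$$
\min\ \sum_{k=0}^{N-1}l(x_k,u_k)\quad\text{s.t.}\quad x_0=x,\quad x_{k+1}=\psi(T_d;x_k,u_k),\quad x_N=0. \tag{1}
$$

Let $(A,B)$ be the linearization of $\phi$ at the origin, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$.

**Assumption 1 (Regularity).** The functions $\phi$ and $l$ are twice continuously differentiable. At the origin, $\phi=0$, $\nabla l=0$, $\nabla^2l\succeq0$ and $\partial_u^2l>0$. The pair $(A,B)$ is controllable, $N\ge n$ and $T_d\rho(A)\le1/4$.

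The last condition excludes pathological sampling, so the discretized pair $(A_d,B_d)$ is controllable. At $x=0$, the constraint gradients are therefore independent, and second order sufficient conditions hold with zero multipliers. The implicit function theorem gives a continuously differentiable local primal-dual solution $\bar z(x)$ with $\bar z(0)=0$. Its first input is $Kx+o(\|x\|)$, where $K$ is the gain of the linear-quadratic approximation of (1).

### 2.1 System Dynamics

**Definition 2 (Admissible Sampling Time).** For a gain $K$, let

$$
M(T):=e^{AT}+\int_0^Te^{At}\,\mathrm dt\,BK .
$$

A sampling time $T>0$ is *admissible* if $\rho(M(T))\le1$. The value $T=0$ is admissible if all eigenvalues of $A+BK$ have real part at most zero. *Strict* admissibility means that these inequalities are strict.

Nominal stability under a zero terminal constraint is classical (Kleinman, 1974). We also need to know that the constraint keeps many eigenvalues of $M(T_d)$ away from $1$, regardless of the cost. This is measured by

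$$
P(w):=\det\big(\mathbb I+w(\mathbb I-M(T_d))\big).
$$

**Proposition 3.** Let Assumption 1 hold. Then $T_d$ is strictly admissible and

$$
P(w)^2\ge\prod_{j=1}^{n-1}\Big(1+\frac{j^2w^2}{N^2}\Big),\qquad w\ge0. \tag{2}
$$

*Proof.* Suppose first that $\nabla^2l(0,0)\succ0$. Let $K_\infty$ be the infinite-horizon Riccati gain, $\tilde A:=A_d+B_dK_\infty$ and $v_k:=u_k-K_\infty x_k$. After completing squares, the linear-quadratic problem is to minimize $\|v\|^2$ subject to $Rv=-\tilde A^Nx$, where $R:=[\tilde A^{N-1}B_d,\dots,B_d]$. With $W:=RR^\top$ and $b:=\tilde A^{N-1}B_d$, we get

$$
M(T_d)=\tilde A-B_db^\top W^{-1}\tilde A^N .
$$

By the rank-one determinant formula, this matrix has the same characteristic polynomial as $\tilde A-\tilde Abb^\top W^{-1}$.

Let $S$ be the shift $Sv=(v_1,\dots,v_{N-1},0)$ and $e_1$ the first unit vector. Then

$$
RS=\tilde AR-\tilde Abe_1^\top. \tag{3}
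$$

The matrix $U:=R^\top W^{-1/2}$ has orthonormal columns. By (3), $\hat M:=U^\top SU$ is similar to $\tilde A-\tilde Abb^\top W^{-1}$. Hence $\rho(M(T_d))$ is at most the numerical radius of $S$, which is $\cos(\pi/(N+1))<1$.

The transpose of (3) shows that $S^\top U\xi$ lies in the range of $U$ for all $\xi$ in a subspace of codimension at most one. For such $\xi$ we have $S^\top U\xi=U\hat M^\top\xi$. Since $\|S\|\le1$, it follows that

$$
\|(\mathbb I+w(\mathbb I-\hat M^\top))\xi\|^2\ge\|\xi\|^2+w^2\|(\mathbb I-S^\top)U\xi\|^2 .
$$

The $j$th smallest singular value of $\mathbb I-S$ is $2\sin\frac{(2j-1)\pi}{4N+2}\ge j/N$. By the min-max principle, the $(j+1)$th smallest singular value of $\mathbb I+w(\mathbb I-\hat M)$ is at least $(1+j^2w^2/N^2)^{1/2}$. The smallest is at least $1$, because $\|\hat M\|\le1$. This proves (2).

In the semidefinite case, add $\epsilon\mathbb I$ to the Hessian. The gain is continuous at $\epsilon=0$, so both bounds pass to the limit. ∎

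### 2.2 Optimizer Dynamics

Following Zanelli et al. (2019), we study the system-optimizer dynamics

$$
x_+=\psi(T;x,M_{u,z}z),\qquad z_+=\varphi(x_+,z), \tag{4}
$$

where $M_{u,z}$ extracts the first input from the iterate $z$.

**Assumption 4 (Contraction).** For some $\hat\kappa<1$, the inequality $\|\varphi(x,z)-\bar z(x)\|\le\hat\kappa\|z-\bar z(x)\|$ holds in a neighborhood of the origin.

We call the optimizer *Newton-like* if $\hat\kappa$ can be made arbitrarily small by shrinking the neighborhood. The unshifted RTI with exact Hessian and full steps has this property, as does exact optimization. The next lemma is a standard invariant cone argument.

**Lemma 5.** Let Assumptions 1 and 4 hold.

(a) If $0$ is not admissible, the origin is unstable for (4) for all sufficiently small $T>0$. If $0$ is strictly admissible, it is locally asymptotically stable for all sufficiently small $T>0$.

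(b) Let the optimizer be Newton-like and $0<T\le T_d$. The origin is unstable if $T$ is not admissible, and locally asymptotically stable if $T$ is strictly admissible.

*Proof.* Put $e:=z-\bar z(x)$. Let $\tilde M:=e^{T(A+BK)}$ in case (a) and $\tilde M:=M(T)$ in case (b). Near the origin,

$$
\|x_+-\tilde Mx\|\le T(\gamma\|e\|+\epsilon\|x\|),\qquad
\|e_+\|\le\hat\kappa\big(\|e\|+\gamma T(\|x\|+\|e\|)\big).
$$

Here $\gamma$ depends on the problem, and $\epsilon$ can be made arbitrarily small by shrinking the neighborhood and, in case (a), $T$.

In the inadmissible cases, there are an invariant splitting $x=x^u+x^s$, a norm with $|x|=\max\{|x^u|,|x^s|\}$ and a number $\mu>0$ such that

$$
|\tilde Mx^u|\ge(1+3\mu T)|x^u|,\qquad|\tilde Mx^s|\le(1+\mu T)|x^s| .
$$

In the strictly admissible cases, choose a norm and $\mu>0$ with $|\tilde Mx|\le(1-2\mu T)|x|$. In case (a), these choices are independent of small $T$.

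Let $\omega:=\max\{|x|,\|e\|/\eta\}$. Fix $\eta$ and $\epsilon$ so small that $|x_+-\tilde Mx|\le\mu T\omega$. Then reduce $T$ in case (a), or $\hat\kappa$ in case (b), until $\|e_+\|\le\kappa\eta\omega$ for some $\kappa<1$.

In the strictly admissible cases, $\omega$ now contracts. In the inadmissible cases, the cone $\{\omega=|x^u|\}$ is invariant near the origin, and on it $|x^u_+|\ge(1+2\mu T)|x^u|$. ∎

## 3. Dynamics at Two Sampling Times

In this section, $(A,B)$ is any real single-input pair and $K$ is any real gain.

**Assumption 6.** Both $T_d$ and some $T\in[0,T_d)$ are admissible. Moreover, $T_d\rho(A)\le1/4$ and $T\sum_i|\lambda_i|\le1/4$.

Set

$$
\theta:=T/T_d,\qquad\nu:=T_d\sum_i|\lambda_i|,\qquad\alpha:=\operatorname{tr}(\mathbb I-M(T_d)),\qquad\beta:=2+\alpha+\nu .
$$

For the rest of this section and in the remaining proofs, time is scaled so that $T_d=1$. Expressions at $\theta=0$ are understood as limits. Define

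$$
\tau_\theta(s):=\frac{e^{\theta s}-1}{\theta},\qquad E_\theta(s):=\frac{\theta}{1-e^{-\theta s}}=\theta+\frac1{\tau_\theta(s)} .
$$

Let $\delta_i=\delta_i(\theta)$ be the eigenvalues of $(\mathbb I-M(\theta))/\theta$, and let $p_i:=\tau_\theta(\lambda_i)$. Admissibility of $\theta$ means that $\theta|\delta_i|^2\le2\operatorname{Re}\delta_i$ for all $i$. Also, $|p_i|\le\frac87|\lambda_i|\le\frac27$. Since $P(w)=\prod_i(1+w\delta_i(1))$ and $\log|1+y|\le\operatorname{Re}y+|y|^2/2$, we have

$$
\log|P(w)|\le\alpha(|w|+|w|^2),\qquad w\in\mathbb C. \tag{5}
$$

Writing $\tau=\tau_\theta(s)$, we describe the loop by the weighted return difference

$$
H_\theta(s):=E_\theta(s)\prod_{i=1}^n\frac{\tau+\delta_i}{\tau-p_i}=\hat K\,E_\theta(s\mathbb I-\hat A)\,\hat B, \tag{6}
$$

where

$$
\hat A:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad\hat B:=\begin{bmatrix}0\\1\end{bmatrix},\qquad\hat K:=\begin{bmatrix}-K&1\end{bmatrix}.
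$$

The second equality in (6) follows from $E_\theta(s\mathbb I-\hat A)=e^{\theta s}(\tau\mathbb I-\tau_\theta(\hat A))^{-1}$ and the rank-one determinant formula.

The argument runs as follows. If $P$ is large, then $H_\theta/H_1$ is extremely close to $1$ at low frequencies. Stability of both loops propagates this closeness through the right half-plane. This contradicts the fact that the two functions belong to different sampling times.

### 3.1 Aliasing Error

**Proposition 7.** Let $T_d=1$ be admissible and $\rho(A)\le1/4$. For every $\theta\in[0,1]$, the difference $H_\theta-H_1$ is holomorphic on $|\operatorname{Im}s|\le5$, where it satisfies

$$
|H_\theta(s)-H_1(s)|\le(1-\theta)e^{C\beta}.
$$

*Proof.* The function $H_1(\zeta)-\hat K(\zeta\mathbb I-\hat A)^{-1}\hat B$ is holomorphic near the closed unit disc. Hence, for every $g$ holomorphic there,

$$
\hat Kg(\hat A)\hat B=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}g(\zeta)H_1(\zeta)\,\mathrm d\zeta . \tag{7}
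$$

On this circle $|\tau_1(\zeta)|\ge3/5$, since otherwise $|\zeta|=|\log(1+\tau_1(\zeta))|\le\log(5/2)<1$. Thus $|p_i/\tau_1(\zeta)|\le1/2$, and (5) gives $|H_1(\zeta)|\le e^{C\beta}$.

The function $D:=E_\theta-E_1$ is holomorphic on $|\operatorname{Im}v|<2\pi$. With $\chi(v):=v/(1-e^{-v})$, we have $\partial_\theta E_\theta(v)=\chi'(\theta v)$. Since $\chi'$ is bounded on $|\operatorname{Im}v|\le6$, we get $|D|\le C(1-\theta)$ on that strip. Now apply (7) to $g(\zeta)=D(s-\zeta)$. ∎

### 3.2 Logarithmic Derivatives

Differentiating (6) gives

$$
\Phi_\theta:=-\frac{H_\theta'}{H_\theta}=\frac1\tau+\Sigma_\theta+E_\theta\sum_i\frac{p_i}{\tau-p_i},\qquad\Sigma_\theta:=E_\theta\sum_i\frac{\delta_i}{\tau+\delta_i}. \tag{8}
$$

We need three estimates for $\Gamma:=\Phi_\theta-\Phi_1$. The first is an upper bound on the domain

$$
\Omega:=\{\operatorname{Re}s>0,\ |\operatorname{Im}s|<4\}\cup\{\operatorname{Re}s>1/2\}.
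$$

**Proposition 8.** Let Assumption 6 hold. Then $\Gamma$ is holomorphic on $\Omega$, where

$$
|\Gamma(s)|\le C\beta(1+|s|)(1+1/\operatorname{Re}s)^3 .
$$

*Proof.* The identity $E_\theta(s)p_i/(\tau-p_i)=E_\theta(s-\lambda_i)-E_\theta(s)$ yields

$$
\Gamma-\Sigma_\theta+\Sigma_1=1-\theta+D(s)+\sum_i\big(D(s-\lambda_i)-D(s)\big).
$$

We have $|D|\le C$ on $\{|\operatorname{Im}v|\le6\}\cup\{\operatorname{Re}v\ge1/8\}$. By Cauchy's estimate for $D'$, the right-hand side is holomorphic on $\Omega$ and bounded by $C(1+\nu)$. It remains to bound $\Sigma_\theta$, and the same argument will apply to $\Sigma_1$.

By (5) and Proposition 7, $|H_\theta(1)|\le e^{C\beta}$. Since $1\le\tau_\theta(1)\le2$, equation (6) gives $\sum_i\log|1+\delta_i/\tau_\theta(1)|\le C\beta$. As $\operatorname{Re}\delta_i\ge0$, this implies

$$
\sum_i\min\{1,\operatorname{Re}\delta_i+|\delta_i|^2\}\le C\beta. \tag{9}
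$$

Let $\sigma:=\operatorname{Re}s>0$. By admissibility, $|\tau+\delta_i|\ge\tau_\theta(\sigma)\ge\sigma$. Moreover, $\sigma\le|\tau|\le\tau_\theta(\sigma)|s|/\sigma$ and $|E_\theta|\le1+1/\sigma$.

The $\delta_i$ with $\operatorname{Re}\delta_i+|\delta_i|^2\le1$ are closed under conjugation, so their sum is real. By (9) and

$$
\frac{\delta}{\tau+\delta}=\frac\delta\tau-\frac{\delta^2}{\tau(\tau+\delta)}, \tag{10}
$$

they contribute at most $C\beta(\sigma^{-1}+\sigma^{-2})$ to the sum in $\Sigma_\theta$. By (9), at most $C\beta$ terms remain, each of modulus at most $1+|s|/\sigma$. ∎

The second estimate shows that $\Gamma$ is small near the origin when $P$ is large.

**Proposition 9.** Let Assumption 6 hold. There are absolute constants $r_0\in(0,1/10]$ and $C_0$ such that the following holds for $0<r\le r_0$. If

$$
m:=\log P\big(1/(10r)\big)-3\nu/r-C_0\beta\ \ge\ 1,
$$

then $|\Gamma|\le8e^{-m}/r$ on $[r,4r]$.

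*Proof.* Let $s$ be within distance $r/4$ of $[r,4r]$. For small $r_0$, the number $\tau=e^s-1$ satisfies $|\arg\tau|\le\pi/6$ and $r/2\le|\tau|\le5r$. For $\operatorname{Re}\delta\ge0$, taking real parts gives

$$
\Big|\Big(1+\frac\delta\tau\Big)\Big(1+\frac{\bar\delta}\tau\Big)\Big|\ge1+\frac{\operatorname{Re}\delta}{|\tau|}+\frac{|\delta|^2}{2|\tau|^2}\ge\Big|1+\frac\delta{10r}\Big|^2 .
$$

Multiplying over all $\delta_i(1)$, we find $|P(1/\tau)|\ge P(1/(10r))$. Also, $|E_1(s)|\ge1$ and $\prod_i|1-p_i/\tau|\le e^{3\nu/r}$.

Let $C_0$ be the constant of Proposition 7. Then $q:=(H_\theta-H_1)/H_1$ is holomorphic at these points, and $|q|\le e^{-m}$. Since $\Gamma=-q'/(1+q)$, Cauchy's estimate completes the proof. ∎

The third estimate provides a point at which $\Gamma$ is not small. Define

$$
\Lambda:=(\nu+\log\beta)\log\beta+\log\frac1{1-\theta}.
$$

**Proposition 10.** Let Assumption 6 hold. There is a point $s_0$ with $\operatorname{Re}s_0\ge2$ and $|s_0|\le C\beta$ such that

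$$
\frac{|s_0|^2}{\operatorname{Re}s_0}\,\log\frac{\beta}{\min\{1,|\Gamma(s_0)|\}}\le C\Lambda .
$$

*Proof.* For real $s\ge2+8\nu$, we have $\Sigma_\theta\ge0$, $|\tau-p_i|\ge\frac67\tau$ and $E_\theta\nu=\theta\nu+\nu/\tau\le\frac38$. The last term of $\Phi_\theta$ in (8) therefore has modulus at most $1/(2\tau)$, and

$$
\Phi_\theta(s)\ge\frac1{2\tau_\theta(s)}\ge\frac{e^{-\theta s}}{2s}. \tag{11}
$$

Suppose that $\theta\le1/2$. By (8), (10) and $\sum_i|\delta_i(1)|^2\le2\alpha$, we have $|\Phi_1(s)|\le C\beta e^{-s}$ for real $s\ge2$. Take $s_0:=8\nu+C'\log\beta$ with a sufficiently large absolute constant $C'$. Then $\Gamma(s_0)\ge e^{-\theta s_0}/(4s_0)$. Since $\theta\nu\le1/4$, this is at least $\beta^{-C}$, as required.

Suppose that $\theta>1/2$. For $\operatorname{Re}s>1/4$, equation (8) gives a convergent expansion $\Phi_\theta(s)=\sum_{k\ge1}d_ke^{-k\theta s}$. Letting $s\to\infty$ in the first inequality of (11) shows that $d_1\ge\theta/2\ge1/4$. As $\Phi_1$ has period $2\pi\mathrm i$,

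$$
\Gamma(s+2\pi\mathrm i)-\Gamma(s)=\sum_{k\ge1}d_k(e^{-2\pi\mathrm ik\theta}-1)e^{-k\theta s}.
$$

The first coefficient has modulus $2d_1\sin\pi\theta\ge1-\theta$. We extract it by integrating along $s=2+\mathrm iy$, $0\le y\le2\pi/\theta$. This shows that $|\Gamma(s_0)|\ge(1-\theta)/(2e^2)$ at some $s_0\in2+\mathrm i[0,6\pi]$. ∎

## 4. Instability Result

We first combine the three estimates into an inequality that does not depend on how the gain was designed.

**Theorem 11 (Two Sampling Times).** Let a real single-input pair $(A,B)$ and a real gain $K$ satisfy Assumption 6, and define

$$
L:=\nu\log(2+\nu)+\log\frac{2T_d}{T_d-T}.
$$

Then $\log P(w)\le CLw$ for all $w\ge0$, and

$$
1-\rho(M(T_d))\le CL/n. \tag{12}
$$

*Proof.* For $\operatorname{Re}v>0$, put $s(v):=v+v/(1+v)$ and $t:=|v/(1+v)|<1$. Then $\operatorname{Re}s(v)\ge t^2$. If $|\operatorname{Im}s(v)|\ge4$, then $|v|\ge3$ and $t^2>1/2$. Thus $s(v)\in\Omega$. By Proposition 8, for a suitable $C\ge1$,

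$$
f(v):=\frac{v^6}{(1+v)^7}\,\frac{\Gamma(s(v))}{C\beta}
$$

is holomorphic and bounded by $1$ in the right half-plane.

Let $r\le r_0$, and suppose that $m\ge1$ in Proposition 9. Since $s([r,2r])\subset[r,4r]$, we have $|f|\le e^{-m}$ on $[r,2r]$. We propagate this bound by a two-constants argument. The function

$$
G(v):=\frac1r\int_r^{2r}\log\Big|\frac{v+y}{v-y}\Big|\,\mathrm dy
$$

is continuous and bounded by an absolute constant on the closed right half-plane. It is harmonic off $[r,2r]$ and vanishes on the imaginary axis and at infinity. The maximum principle gives $\log|f|\le-cmG$. The integrand is at least $2y\operatorname{Re}v/|v+y|^2$, so

$$
\log|f(v)|\le-c\,mr\operatorname{Re}v/|v|^2,\qquad|v|\ge1. \tag{13}
$$

Take $s_0$ from Proposition 10. The map $v\mapsto s_0-v/(1+v)$ sends the disc $|v-s_0|\le1$ into itself. Hence $s(v_0)=s_0$ for some $v_0$ in that disc, and $|f(v_0)|\ge c|\Gamma(s_0)|/\beta^2$. Now (13) and Proposition 10 yield $mr\le C\Lambda$. This inequality is trivial if $m<1$. With $w=1/(10r)$ and $w_0:=1/(10r_0)$, we obtain

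$$
\log P(w)\le C_1\beta+C_1\Lambda w,\qquad w\ge w_0, \tag{14}
$$

for an absolute constant $C_1$.

It remains to eliminate $\alpha$ from the right-hand side. Since $0\le\operatorname{Re}\delta_i(1)\le2$, concavity gives

$$
\log P(w)\ge\frac12\sum_i\log\big(1+2w\operatorname{Re}\delta_i(1)\big)\ge\frac\alpha4\log(1+4w).
$$

Fix an absolute $w\ge w_0$ with $\frac14\log(1+4w)\ge C_1+1$. Then (14) gives $\alpha\le C_1(2+\nu)+C\Lambda$, and hence $\beta\le C\Lambda$.

For every $\epsilon\in(0,1)$, we have $\log^2\beta\le\epsilon\beta+C_\epsilon$ and $\nu\log\beta\le\epsilon\beta+\nu\log(\nu/\epsilon)$. Thus $\Lambda\le2\epsilon\beta+C_\epsilon'L$, with constants depending only on $\epsilon$. A small absolute $\epsilon$ now gives $\beta+\Lambda\le CL$.

The bound on $P$ follows from (14) for $w\ge w_0$ and from (5) for $w\le w_0$. Finally, $n(1-\rho(M(T_d)))\le\alpha\le CL$. ∎

A single sampling time allows deadbeat control. By contrast, if $\nu\le1/4$ and some $T\le T_d/2$ is admissible as well, the asymptotic contraction factor per interval cannot be smaller than $1-C/n$. A term of order $\nu$ in $L$ is unavoidable, as $A=-\lambda\mathbb I$, $K=0$ shows.

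We now return to problem (1).

**Theorem 12 (Lower Bound).** There is an absolute constant $c_*>0$ with the following property. Let Assumption 1 hold, and suppose that

$$
T_f\rho(A)\le c_*\frac n{\log n},\qquad N\le c_*n^2. \tag{15}
$$

Then $T_d$ is strictly admissible, but no $T\ge0$ with

$$
T\le\big(1-e^{-c_*n^2/N}\big)T_d,\qquad T\sum_i|\lambda_i|\le\frac14 \tag{16}
$$

is admissible.

*Proof.* Strict admissibility of $T_d$ is part of Proposition 3. Suppose that a $T$ satisfying (16) is admissible, and put $a:=n^2/N$. By (2), $\log P(N/n)\ge cn$. Theorem 11 then gives $a\le C_2L$ for an absolute constant $C_2$.

On the other hand, $\nu\le nT_f\rho(A)/N\le c_*a/\log n$. Since $\nu\le n/4$, also $\log(2+\nu)\le2\log n$. Using (16) and $c_*a\ge1$, we obtain $L\le2c_*a+\log2+c_*a\le4c_*a$. This is a contradiction if $4c_*C_2<1$. ∎

The second condition in (16) is automatic if $T_f\rho(A)\le1/4$. In all cases, $T=0$ satisfies (16), and Lemma 5 gives the result for the nonlinear system-optimizer dynamics.

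**Corollary 13 (Instability).** Let Assumptions 1 and 4 and condition (15) hold. Then the origin is unstable for (4) for all sufficiently short sampling times. If the optimizer is Newton-like, the origin is locally asymptotically stable at $T=T_d$ and unstable at every $T>0$ satisfying (16).

The next theorem shows that these bounds have the right order.

**Theorem 14 (Sharpness).** Let $(A,B)$ be a controllable single-input pair with $A$ nilpotent. Let $K$ be either

(i) the gain of (1) for $\phi(x,u)=Ax+Bu$, $l=u^2$ and $N\ge2n$, in which case $a:=n^2/N$; or

(ii) the gain that places all eigenvalues of $M(T_d)$ at $1-a/n$, where $0<a\le n$.

Then every $T\in[(1-e^{-Ca})T_d,T_d]$ is strictly admissible. If $a\le c$, every $T\in[0,T_d]$ is strictly admissible.

*Proof.* We first show that $F(y):=1-K(y\mathbb I-A_d)^{-1}B_d=P(1/(y-1))$ satisfies

$$
|F(y)|\ge e^{-a},\qquad|y|\ge1,\ y\ne1. \tag{17}
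$$

In case (ii), $\operatorname{Re}\frac1{y-1}\ge-\frac12$ gives $|F(y)|\ge(1-a/(2n))^n\ge e^{-a}$.

In case (i), we use Kalman's return difference argument. Let $V_j$ be the minimum energy for $j$ intervals, and let $W_j$ be the corresponding reachability Gramian. Then $V_N\le V_{N-1}$ and, also for complex arguments,

$$
|u|^2+V_{N-1}(A_dx+B_du)=V_N(x)+\frac{\det W_N}{\det W_{N-1}}|u-Kx|^2 .
$$

Taking $u=1$ and $x=(y\mathbb I-A_d)^{-1}B_d$ gives $|F(y)|^2\ge\det W_{N-1}/\det W_N$.

As functions of $k$, the entries of $A_d^kB_d$ form a basis of the polynomials of degree less than $n$. The monic orthogonal polynomial of degree $j$ on $\{0,\dots,N-1\}$ has squared norm $(N+j)!/(N-j-1)!$, up to a factor independent of $N$ (Szegő, 1975, Section 2.8). Therefore

$$
\frac{\det W_N}{\det W_{N-1}}=\prod_{j=0}^{n-1}\frac{N+j}{N-j-1}\le e^{n^2/(N-n)}\le e^{2a},
$$

which proves (17).

The function $\xi\mapsto a+\log F(1/\xi)$ has nonnegative real part on the unit disc. At $0$, it has value $a$ and derivative $\alpha$. Carathéodory's inequality gives $\alpha\le2a$.

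Suppose now that $\theta$ is not strictly admissible. Since $A$ is nilpotent, $\prod_i\delta_i(\theta)=\det(-A-BK)$ is independent of $\theta$, and hence nonzero. So $H_\theta(s)=0$ for some $s\ne0$ with $\operatorname{Re}s\ge0$ and $\theta|\operatorname{Im}s|\le\pi$. If $|\operatorname{Im}s|\le5$, then (17) and Proposition 7 imply

$$
\frac{e^{-a}}{\min\{2,|s|\}}\le|H_1(s)|\le(1-\theta)e^{C(1+a)}. \tag{18}
$$

This applies whenever $\theta\ge\pi/5$. Consequently $1-\theta>e^{-C(1+a)}$ for a larger $C$. Both assertions will follow once we show that $a$ exceeds a positive absolute constant.

Assume that $a\le1$. By (18), $|s|\ge r_1$ for an absolute $r_1\in(0,1]$. For $|\zeta|\le r_1/8$, we have $|\tau_\theta(\zeta)|\le r_1/4$, whereas $|\tau_\theta(s)|\ge|s|/2$. Hence

$$
\frac{E_\theta(s-\zeta)}{E_\theta(s)}=\frac1{1-\tau_\theta(\zeta)/\tau_\theta(s)}
$$

is holomorphic in $\zeta$ on this disc and bounded by $2$. Since $\hat A$ is nilpotent, (7) holds on this smaller disc too. As $E_1$ has residue $1$ at the origin,

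$$
-1=\frac{H_\theta(s)}{E_\theta(s)}-1=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r_1/8}\frac{E_\theta(s-\zeta)}{E_\theta(s)}E_1(\zeta)\big(F(e^\zeta)-1\big)\,\mathrm d\zeta .
$$

We have $\sum_i\delta_i(1)\le2a$ and $\sum_i|\delta_i(1)|^2\le4a$. For small $a$, expanding $\log F$ therefore gives $|F(e^\zeta)-1|\le Ca$ on the circle. Thus $1\le Ca$. ∎

By case (i) and Lemma 5, $N\ge Cn^2$ intervals suffice for every Q-linearly convergent optimizer to be stabilizing at short sampling times on this problem. Case (ii), with $a=\min\{n,cL\}$, shows that (12) is sharp up to a constant for nilpotent $A$ and every $T<T_d$.

## 5. Illustrative Example

The constant $c_*$ produced by the proof is small, so Theorem 12 is a statement about large $n$. This section gives two explicit results for the chain of $n$ integrators. Here $h(t):=\hat Ke^{t\hat A}\hat B$ is a polynomial, and (6) becomes

$$
f_T(\xi):=\sum_{k\ge0}h(kT)\xi^k=\frac{\det(\mathbb I-\xi M(T))}{(1-\xi)^{n+1}}. \tag{19}
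$$

First let $N=n=6$, with time scaled so that $T_d=1$. The matrix $U$ in Proposition 3 is square, so $M(1)$ is nilpotent for every cost. By (19), $h(t)=\binom{t+6}6$. The characteristic polynomial of $A+BK$ is $s^7H_0(s)=\sum_jh^{(j)}(0)s^{6-j}$, which is proportional to

$$
360s^6+882s^5+1624s^4+2205s^3+2100s^2+1260s+360 .
$$

To one decimal place, the first column of its Routh table is

$$
360,\quad882,\quad724,\quad273.2,\quad-590.9,\quad987.9,\quad360 .
$$

Two roots therefore lie in the open right half-plane. For every $T_d$, however small, the nominal loop is deadbeat, while every optimizer satisfying Assumption 4 gives an unstable loop for all sufficiently short $T$.

Second, (12) has an explicit form when one sampling time is twice the other.

**Proposition 15.** For the chain of $n\ge2$ integrators, any real gain and any $T>0$,

$$
\max\{\rho(M(2T)),\rho(M(T))^2\}\ge\frac{1-\sin\frac\pi{n+1}}{1+\sin\frac\pi{n+1}}.
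$$

*Proof.* Let $r\in(0,1)$ be such that the left-hand side is at most $r^2$. On $|\xi|<1/r$, define the meromorphic function

$$
g(\xi):=\frac{1+\xi}{1-\xi}\left(\frac{\det(\mathbb I-\xi M(T))}{\det(\mathbb I+\xi M(T))}\right)^{1/(n+1)},\qquad g(0)=1 .
$$

Then $g(-1)=0$ and $g^{n+1}=f_T(\xi)/f_T(-\xi)$. By (19), $f_T(\xi)+f_T(-\xi)=2f_{2T}(\xi^2)$ has no zero in this disc. Hence $g$ omits all $(n+1)$th roots of $-1$.

Give the sphere punctured at these roots its hyperbolic metric. By symmetry, the unit disc is then a regular ideal $(n+1)$-gon with center $0$. Its inradius is $\log\frac{1+t}{1-t}$, where $t=(1-\sin\frac\pi{n+1})/\cos\frac\pi{n+1}$. The Schwarz–Pick lemma, applied to the points $-1$ and $0$, gives $r\ge t$. The claimed bound is $t^2$. ∎

The Lyapunov assumption of Zanelli et al. (2019) implies $\rho(M(T))^2\le1-\bar aT$ for all $T\le T_0$, where $\bar a=a_3/a_2$ is their decrease rate. Taking $2T=T_0$ in Proposition 15 gives

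$$
\bar a\,T_0\le\frac{4\pi}{n+1}.
$$

On this plant, no choice of cost, horizon, terminal condition or discretization method can avoid this restriction on their constants.

## 6. Conclusions and Outlook

For exactly discretized single-input problems with a zero terminal constraint and $T_f\rho(A)\le cn/\log n$, we have shown that stabilizing a real-time method by fast sampling requires on the order of $n^2$ uniform shooting intervals. Nominal stability requires only $n$. The obstruction lies in the exact feedback, so a more accurate optimizer does not remove it. For chains of integrators, the bounds are sharp up to constants.

The accuracy of the prediction model matters. If a gain stabilizes the explicit Euler model $\mathbb I+T_d(A+BK)$, then $0$ is strictly admissible, so Theorem 12 does not extend to all discretization methods. Multi-input systems, nonuniform grids, the best constants and the need for the logarithm in (15) remain open.
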